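# An inertial stochastic multiple gradient descent algorithm with convergent iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mercier, Poirion and Désidéri proved that their stochastic multiple gradient descent algorithm approaches the Pareto set, provided every sampled objective grows quadratically away from that set. Without this hypothesis their algorithm can fail. We remove the hypothesis for an inertial variant that still draws one sample per iteration. The mean objectives are assumed convex, possibly nonsmooth, with bounded joint sublevel sets, and the sampled subgradients have a known second moment bound. For every nonincreasing step sequence that is square summable but not summable, the iterates converge almost surely to a single weakly Pareto optimal point. They also converge in mean square if the domain or the subgradients are bounded. Under a Hölderian growth condition and with tuned steps, the trajectory has finite length and approaches its limit at the minimax order. For strongly convex objectives on a compact domain, the mean square distance to the limit and the expected largest later increase of any objective are both $O(1/k)$.

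**Keywords:** Multiple objective programming; Stochastic subgradient algorithm; Common descent vector; Almost sure convergence; Inertial method

## 1. Introduction

A design is usually judged by several criteria, each depending on uncertain operating conditions. Averaging over these conditions gives a multiobjective problem whose objectives are accessible only through samples. One may minimize a fixed weighted sum, but this can sacrifice a criterion on which the initial design was good. Common descent methods avoid this by adapting the weights so that all objectives decrease together (Désidéri, 2012; Fliege & Svaiter, 2000).

Mercier, Poirion and Désidéri (2018) applied this principle to sampled gradients. Their algorithm, *SMGDA*, also has a nonsmooth version (Poirion, Mercier, & Désidéri, 2017). They proved that the distance from the iterates to the Pareto set tends to zero in mean square and almost surely, with mean square rate $O(1/k)$ for suitable steps. Besides convexity and differentiability of the sampled objectives (H3) and bounded sampled gradients (H4), they assume

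$$f_j(x,W)-f_j(x^\perp,W)\ge \tfrac{c_j}{2}\|x-x^\perp\|^2\quad\text{a.s., for all }x\text{ and }j, \tag{H5}$$

where $c_j>0$ and $x^\perp$ is a Pareto point nearest to $x$. Their proofs control the distance to a set and do not show that the iterates have a limit.

Later work has concentrated on the bias of the sampled descent vector. Liu and Vicente (2024) obtain convex rates using growing batches and a regularity assumption on the weights. Zhou et al. (2022) show that the uncorrected method can fail on convex problems, and average the weights. Other remedies use gradient tracking (Fernando et al., 2023), double sampling (Chen et al., 2024; Xiao, Ban, & Ji, 2023), periodic weight updates (Xu et al., 2025) or adaptive batches (Yang, 2026). Chen (2026) sharpens the stationarity rates for growing batches and for momentum variants. These analyses bound stationarity measures or weighted function values of smooth problems. Alternating schemes (Tran & Vicente, 2026) recover single-objective rates for a prescribed weighted sum. We know of no earlier proof that a common descent method with bounded batches converges to a single point on general convex stochastic problems.

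This article gives such a proof for an inertial variant of *SMGDA*. Some change of algorithm is necessary, as Section 4.1 shows. We assume convex mean objectives, bounded joint sublevel sets, and a known bound on the second moment of the sampled subgradients.

- **Theorem 1** gives almost sure convergence to one weakly Pareto optimal point for every nonincreasing step sequence with $\sum\epsilon_k=\infty$ and $\sum\epsilon_k^2<\infty$. The Pareto gap of the last iterate is almost surely $o(1/\sum_{i\le k}\epsilon_i)$. This needs neither H5, nor H4, nor differentiability. Mean square convergence holds if the domain or the subgradients are bounded.
- **Theorem 2** adds a growth condition on the mean objectives and tunes the steps. It gives finite length and minimax rates for the gap and for the distance to the limit point. Under strong convexity, the largest increase of any objective after iteration $k$ has expectation $O(1/k)$. No method converging to the minimizer of the sum of the objectives can guarantee better than order $k^{-1/2}$ for this quantity.

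Several ingredients are borrowed. The closest algorithm is that of Chayti, Mirrokni and Jaggi (2026), who average the combined gradient and update the weights by testing a fresh sample against the previous direction. They prove ergodic stationarity rates for smooth problems. Yang et al. (2024) use a primal-dual update of the direction and weights in an inner loop. Our two-sequence form of momentum comes from single-objective optimization (Cutkosky, 2019; Nesterov & Shikhman, 2015). For one smooth convex objective, Sebbouh, Gower and Defazio (2021) used it to prove convergence of the iterates and almost sure little-$o$ rates. Adding a kinetic energy to each objective follows Attouch and Garrigos (2015) and Sonntag and Peitz (2024), and the final convergence argument is a discrete form of that of Alvarez (2000).

The new point is that inertia dissipates enough energy to pay for a *constant* step on the weights. The remaining loss of monotonicity is then summable against the step sizes.

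Section 2 recalls the deterministic notions. Section 3 presents the algorithm and the proofs. Section 4 gives examples and lower bounds.

## 2. Multiple gradient descent and the Pareto gap

### 2.1. Multiobjective problem statement

Let $\mathcal D\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F=(F_1,\dots,F_m):\mathcal D\to\mathbb R^m$. Vectors are compared componentwise. Vector norms are Euclidean, matrices carry the operator norm, and $\mathbf 1=(1,\dots,1)$.

A point $x$ is *Pareto optimal* if no $z\in\mathcal D$ satisfies $F(z)\le F(x)$ and $F(z)\ne F(x)$. It is *weakly Pareto optimal* if no $z\in\mathcal D$ strictly improves every objective. Following Tanabe, Fukuda and Yamashita (2024), define the Pareto gap and, for $\tau>0$, its regularization:

$$u(x)=\sup_{z\in\mathcal D}\min_j\,[F_j(x)-F_j(z)],\qquad u_\tau(x)=\sup_{z\in\mathcal D}\Big\{\min_j\,[F_j(x)-F_j(z)]-\frac{\|x-z\|^2}{\tau}\Big\}.$$

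We have $0\le u_\tau\le u$, and $u(x)=0$ exactly when $x$ is weakly Pareto optimal.

**Lemma 1.** *Suppose that the $F_j$ are convex and $M$-Lipschitz on $\mathcal D$, and that $\max_jF_j$ has bounded sublevel sets.*

1. *There are $a_0>0$ and $b_0$ such that $\max_jF_j(x)\ge a_0\|x\|-b_0$ on $\mathcal D$.*
2. *One has $u=\Upsilon\circ F$, where $\Upsilon:\mathbb R^m\to\mathbb R$ is concave and nondecreasing, and $\Upsilon(y+s\mathbf 1)=\Upsilon(y)+s$. In particular, $u$ is $M$-Lipschitz.*
3. *The supremum defining $u(x)$ is attained at a point $z(x)$ with $F(z(x))\le F(x)$, and*
$$u_\tau(x)\ge s\,u(x)-s^2\|x-z(x)\|^2/\tau\qquad(0\le s\le1).$$

**Proof.** Put $\Phi=\max_jF_j$ and fix $x_0\in\mathcal D$. For some $\rho>0$, we have $\Phi(x)\ge\Phi(x_0)+1$ whenever $\|x-x_0\|\ge\rho$. Convexity then gives $\Phi(x)\ge\Phi(x_0)+\|x-x_0\|/\rho$ at these points. Since $\Phi$ is bounded on the rest of $\mathcal D$, the first assertion follows.

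Set $\Upsilon(y)=\sup_{z\in\mathcal D}\min_j[y_j-F_j(z)]$. This is at most $\max_jy_j-\inf\Phi<\infty$. It is concave as a partial supremum of a jointly concave function. Its other properties are immediate.

Finally, the supremum defining $u(x)$ may be restricted to the compact set $\{z\in\mathcal D:F(z)\le F(x)\}$. Testing $u_\tau(x)$ at $x+s(z(x)-x)$ and using convexity gives the last inequality. □

### 2.2. The common descent vector

Let $\Delta_m$ be the unit simplex, with vertices $e_1,\dots,e_m$, and write $\Pi$ for Euclidean projection. If the columns of $G$ are the gradients of the objectives, the common descent vector of *MGDA* is $\xi^\star=G\alpha^\star$, where $\alpha^\star$ minimizes $\|G\alpha\|^2$ on $\Delta_m$. For any $\gamma>0$, the optimality conditions of this quadratic program are

$$\xi^\star=G\alpha^\star,\qquad \alpha^\star=\Pi_{\Delta_m}(\alpha^\star-\gamma G^\top\xi^\star). \tag{1}$$

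*SMGDA* solves (1) for each sampled matrix. The method below makes one relaxation step on each equation instead.

## 3. The inertial stochastic multiple gradient descent algorithm (*I-SMGDA*)

### 3.1. Probabilistic prerequisites

Let $W_1,W_2,\dots$ be independent copies of a random variable $W$. Put $\mathcal F_k=\sigma(W_1,\dots,W_k)$, with $\mathcal F_0$ trivial. We use three standard facts about a martingale $(Y_l)$ starting at zero (Williams, 1991):

- It has mean zero at every bounded stopping time.
- It converges almost surely if it is bounded in $L^2$.
- It satisfies Doob's inequality $\mathbb E\sup_l\|Y_l\|^2\le4\sup_l\mathbb E\|Y_l\|^2$.

We also need an elementary averaging lemma.

**Lemma 2.** *Let $b_k\in(0,1)$ with $\sum b_k=\infty$, let $\sum|\delta_k|<\infty$, and suppose*
$$q_k=(1-b_k)q_{k-1}+b_kQ_{k-1}+\delta_k.$$
*If $Q_k\to Q\in[-\infty,\infty)$, then $q_k\to Q$.*

**Proof.** Adding $\sum_{i>k}\delta_i$ to both $q_k$ and $Q_k$ reduces the claim to $\delta_k=0$. If $s>Q$, then $(q_k-s)_+\le(1-b_k)(q_{k-1}-s)_+$ for large $k$, so $\limsup q_k\le s$. For finite $Q$, the lower bound is symmetric. □

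### 3.2. Problem statement

We minimize the mean objectives $F_j(x)=\mathbb E f_j(x,W)$ over $\mathcal D$. A sample provides an $n\times m$ matrix $G(x,W)$, jointly measurable in its arguments, whose columns estimate subgradients of the $F_j$. The constant $M$ is the bound in hypothesis A2 below.

> **Algorithm 1: *I-SMGDA*.**
>
> **Input:** a point $X_0=Z_0\in\mathcal D$, weights $\alpha_1\in\Delta_m$, step sizes $\epsilon_k>0$ and memory parameters $h_k>0$.
>
> **For** $k=1,2,\dots$:
>
> 1. Set $\xi_k=(X_{k-1}-Z_{k-1})/(h_k+\epsilon_k)$ and $X_k=X_{k-1}-\epsilon_k\xi_k$.
> 2. Draw $W_k$, and set $G_k=G(X_k,W_k)$ and $g_k=G_k\alpha_k$.
> 3. Set $Z_k=\Pi_{\mathcal D}(Z_{k-1}-\epsilon_kg_k)$.
> 4. Set $\alpha_{k+1}=\Pi_{\Delta_m}\big(\alpha_k-G_k^\top\xi_k/(2M^2)\big)$.

The point $X_k$ is a convex combination of $X_{k-1}$ and $Z_{k-1}$, so it belongs to $\mathcal D$. The variables $X_k$, $\xi_k$ and $\alpha_k$ are $\mathcal F_{k-1}$-measurable.

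**Remark 1.** If $\mathcal D=\mathbb R^n$ and the parameters are constant, then $(h+\epsilon)\xi_{k+1}=h\xi_k+\epsilon G_k\alpha_k$. For a frozen matrix $G$, the stationary pairs $(\xi,\alpha)$ are therefore exactly the solutions of (1). The algorithm uses no function values and carries $O(n+m)$ numbers between iterations.

### 3.3. Convergence proofs

The following hypotheses are in force throughout this subsection.

- **A1.** Each $F_j$ is convex on $\mathcal D$. For every $x\in\mathcal D$, the $j$th column of $\bar G(x)=\mathbb E\,G(x,W)$ is a subgradient of $F_j$ at $x$.
- **A2.** For some $M>0$, $\mathbb E\|G(x,W)\|^2\le M^2$ for all $x\in\mathcal D$.
- **A3.** The set $\{x\in\mathcal D:\max_jF_j(x)\le s\}$ is bounded for every $s$.
- **A4.** The sequence $(\epsilon_k)$ is nonincreasing, $(h_k)$ is nondecreasing, $\epsilon_1\le h_1$, and $\sum\epsilon_k^2/h_k<\infty$.

Hypothesis A3 is stronger than the existence of a Pareto point, which is what Mercier et al. assume. It holds if $\mathcal D$ is bounded or if one objective is coercive. By A1 and A2, the $F_j$ are $M$-Lipschitz, so Lemma 1 applies. By induction, $X_k$, $Z_k$ and $\xi_k$ are square integrable.

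Put $h_0=h_1$ and

$$t_k=\sum_{i=1}^k\epsilon_i,\qquad r_k=2M^2\epsilon_{k+1}+\frac{M^2}{2}\sum_{i>k}\frac{\epsilon_i^2}{h_i},\qquad N_k=G_k-\bar G(X_k).$$

With $V_k=X_k-Z_k$, define the kinetic energy and the dissipated energy by

$$K_k=\frac{\|V_k\|^2}{2h_k},\qquad L_k=K_{k-1}-K_k+\epsilon_k\langle g_k,\xi_k\rangle+\frac{\epsilon_k^2\|g_k\|^2}{2h_k}. \tag{2}$$

For $z\in\mathcal D$, let

$$Q_k(z)=\tfrac12\|Z_k-z\|^2-h_kK_k=\tfrac12\|X_k-z\|^2-\langle V_k,X_k-z\rangle. \tag{3}$$

**Proposition 1.** *For $k\ge1$ and $z\in\mathcal D$,*

$$L_k\ge\epsilon_k\|\xi_k\|^2,\qquad \epsilon_kK_k\le h_kL_k+\epsilon_k^2\|g_k\|^2, \tag{4}$$

$$Q_k(z)\le Q_{k-1}(z)-\epsilon_k\langle\alpha_k,F(X_k)-F(z)\rangle-\epsilon_k\langle N_k\alpha_k,X_k-z\rangle+h_kL_k. \tag{5}$$

**Proof.** Step 1 gives $X_k-Z_{k-1}=h_k\xi_k$. The projection is nonexpansive and fixes $X_k$, so $\|V_k\|\le\|h_k\xi_k+\epsilon_kg_k\|$. Squaring and using (2) gives $L_k\ge K_{k-1}-h_k\|\xi_k\|^2/2$. Since

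$$K_{k-1}\ge\frac{(h_k+\epsilon_k)^2}{2h_k}\|\xi_k\|^2,$$

the first inequality in (4) follows. The same bound on $V_k$ gives $K_k\le h_k\|\xi_k\|^2+\epsilon_k^2\|g_k\|^2/h_k$. As $\epsilon_k\le h_k$, this proves the second.

Nonexpansiveness also gives

$$\begin{aligned}\tfrac12\|Z_k-z\|^2&\le\tfrac12\|Z_{k-1}-z\|^2-\epsilon_k\langle g_k,Z_{k-1}-z\rangle+\tfrac12\epsilon_k^2\|g_k\|^2\\&=\tfrac12\|Z_{k-1}-z\|^2-\epsilon_k\langle g_k,X_k-z\rangle+h_k(L_k+K_k-K_{k-1}).\end{aligned}$$

Subtract $h_kK_k$ and use $h_k\ge h_{k-1}$. Writing $g_k=\bar G(X_k)\alpha_k+N_k\alpha_k$ and applying A1 yields (5). □

The next proposition replaces the common descent property of *MGDA*. Define

$$\eta_i=\frac{\epsilon_i\|G_i^\top\xi_i\|^2}{4M^2}+\frac{\epsilon_i^2\|g_i\|^2}{2h_i},\qquad \zeta_i=\epsilon_iN_i^\top\xi_i+\big(\eta_i-\mathbb E[\eta_i\mid\mathcal F_{i-1}]\big)\mathbf 1.$$

The $\zeta_i$ are integrable martingale differences in $\mathbb R^m$. Put

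$$R_k=r_k+\sup_{l\ge k}\max_j\sum_{i=k+1}^l\zeta_{i,j}\ \ge r_k.$$

**Proposition 2.** *Almost surely, for all $0\le k\le l$ and all $j$,*

$$F_j(X_l)+K_l+\frac34\sum_{i=k+1}^lL_i\le F_j(X_k)+K_k+r_k+\sum_{i=k+1}^l\zeta_{i,j}. \tag{6}$$

*For every stopping time $T$, possibly infinite,*

$$\mathbb E\big[1_{\{T=\infty\}}R_k\big]\le2r_k+2\,\mathbb E\sum_{k<i\le T}L_i. \tag{7}$$

**Proof.** Fix $j$ and put $a_i=\|\alpha_i-e_j\|^2\in[0,2]$. Nonexpansiveness in Step 4 gives

$$\epsilon_i\langle g_i-G_ie_j,\xi_i\rangle\le M^2\epsilon_i(a_i-a_{i+1})+\frac{\epsilon_i\|G_i^\top\xi_i\|^2}{4M^2}.$$

The subgradient inequality at the new point $X_i$ gives

$$F_j(X_i)-F_j(X_{i-1})\le-\epsilon_i\langle G_ie_j,\xi_i\rangle+\epsilon_i\langle N_ie_j,\xi_i\rangle.$$

Combining these with (2), we obtain

$$F_j(X_i)+K_i+L_i\le F_j(X_{i-1})+K_{i-1}+M^2\epsilon_i(a_i-a_{i+1})+\eta_i+\epsilon_i\langle N_ie_j,\xi_i\rangle. \tag{8}$$

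By A2 and (4),

$$\mathbb E[\eta_i\mid\mathcal F_{i-1}]\le\frac{\epsilon_i\|\xi_i\|^2}{4}+\frac{M^2\epsilon_i^2}{2h_i}\le\frac{L_i}{4}+\frac{M^2\epsilon_i^2}{2h_i}. \tag{9}$$

Since the steps are nonincreasing, summation by parts gives $\sum_{i=k+1}^l\epsilon_i(a_i-a_{i+1})\le2\epsilon_{k+1}$. Summing (8) proves (6).

For (7), let $\Lambda=\mathbb E\sum_{k<i\le T}L_i$, which we may assume finite. On $\{T=\infty\}$,

$$R_k\le r_k+\sup_{l\ge k}\Big\|\sum_{i=k+1}^l1_{\{i\le T\}}\epsilon_iN_i^\top\xi_i\Big\|+\sum_{k<i\le T}\eta_i.$$

The event $\{i\le T\}$ belongs to $\mathcal F_{i-1}$, and

$$\mathbb E\big[\|\epsilon_iN_i^\top\xi_i\|^2\mid\mathcal F_{i-1}\big]\le M^2\epsilon_i^2\|\xi_i\|^2\le M^2\epsilon_iL_i. \tag{10}$$

By Doob's inequality, the supremum has expectation at most $2(M^2\epsilon_{k+1}\Lambda)^{1/2}\le M^2\epsilon_{k+1}+\Lambda$. By (9), the last sum has expectation at most $\Lambda/4+\frac{M^2}{2}\sum_{i>k}\epsilon_i^2/h_i$. Adding these bounds proves (7). □

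We measure optimality and loss of monotonicity by

$$\mathcal E_k=\mathbb E[u(X_k)+K_k],\qquad A_k=\sup_{l\ge k}\max_j\,[F_j(X_l)-F_j(X_k)]\ge0.$$

Note that $\mathcal E_0=u(X_0)$, and that $A_k\le K_k+R_k$ by (6).

**Proposition 3.** *For $0\le k\le l$,*

$$\mathcal E_l+\frac34\sum_{i=k+1}^l\mathbb EL_i\le\mathcal E_k+r_k, \tag{11}$$

$$\mathbb EA_k\le4\mathcal E_k+5r_k,\qquad \mathbb E\max_j\,[F_j(X_l)-F_j(X_0)]\le2r_0. \tag{12}$$

*Moreover, $\sup_k\|X_k\|$ is almost surely finite. It is square integrable if $\mathcal D$ is bounded, or if $\|G(x,W)\|\le M$ almost surely for every $x$.*

**Proof.** Let $Y=F(X_l)+(K_l+\frac34\sum_{i=k+1}^lL_i)\mathbf 1$. By (6), $\mathbb E[Y\mid\mathcal F_k]\le F(X_k)+(K_k+r_k)\mathbf 1$. Lemma 1 and Jensen's inequality give

$$\mathbb E[\Upsilon(Y)\mid\mathcal F_k]\le u(X_k)+K_k+r_k,$$

which proves (11). In particular, $\sum_{i>k}\mathbb EL_i\le\frac43(\mathcal E_k+r_k)$. Applying (7) with $T=\infty$ gives the first part of (12).

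For the second part, put $\Lambda=\sum_{i\le l}\mathbb EL_i$. The term of $\zeta_i$ proportional to $\mathbf 1$ has mean zero and is the same for every $j$. Hence (6) and (10) give

$$\mathbb E\max_j[F_j(X_l)-F_j(X_0)]\le r_0-\tfrac34\Lambda+(M^2\epsilon_1\Lambda)^{1/2}\le r_0+\tfrac13M^2\epsilon_1\le2r_0.$$

By Lemma 1, $\sup_k\|X_k\|$ is at most a constant times $1+A_0$, which is integrable. If $\|G(x,W)\|\le M$ almost surely, the bound (9) holds for $\eta_i$ itself. Summing (8) then gives

$$A_0\le r_0+\sup_l\Big\|\sum_{i\le l}\epsilon_iN_i^\top\xi_i\Big\|.$$

This is square integrable by (10), (11) and Doob's inequality. The case of bounded $\mathcal D$ is immediate. □

Both theorems rest on one inequality over a window of iterations. For $k\le l$, define

$$S_{k,l}=\sum_{i=k+1}^l\epsilon_iN_i\alpha_i,\qquad J_{k,l}=\sum_{i=k+1}^l\epsilon_i\langle N_i\alpha_i,X_i-X_k\rangle,\qquad I_{k,l}=\sum_{k<i<i'\le l}\epsilon_i\langle\alpha_i,\zeta_{i'}\rangle.$$

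For fixed $k$, these are martingales in $l$ starting at zero. Moreover,

$$\mathbb E\|S_{k,l}\|^2\le M^2\sum_{i=k+1}^l\epsilon_i^2,\qquad I_{k,l}+\sum_{i=k+1}^l\epsilon_ir_i\le\sum_{i=k+1}^l\epsilon_iR_i. \tag{13}$$

**Proposition 4.** *Almost surely, for all $0\le k<l$, with $\tau=t_l-t_k$,*

$$\begin{aligned}\tau\big(u_\tau(X_l)+K_l\big)+\frac34\sum_{i=k+1}^l(t_{i-1}-t_k)L_i\le{}&\frac74\|X_k-X_l\|^2+\frac54\|V_k+S_{k,l}\|^2+\frac32h_lK_l\\&+\sum_{i=k+1}^l\big(2h_iL_i+\epsilon_i^2\|g_i\|^2+\epsilon_ir_i\big)+I_{k,l}-J_{k,l}.\end{aligned} \tag{14}$$

**Proof.** Sums over $i$ run from $k+1$ to $l$. Fix $z\in\mathcal D$ and put $w=X_k-X_l$, $y=X_l-z$ and $v=V_k+S_{k,l}$. Summing (5) and using (3) gives

$$\sum_i\epsilon_i\langle\alpha_i,F(X_i)-F(z)\rangle\le\tfrac12\|w\|^2-\langle v,w\rangle+\langle w-v+V_l,y\rangle-J_{k,l}+\sum_ih_iL_i.$$

We have $-\langle v,w\rangle\le\frac12\|v\|^2+\frac12\|w\|^2$ and

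$$\langle w-v+V_l,y\rangle\le\|y\|^2+\tfrac34\big(\|w\|^2+\|v\|^2+\|V_l\|^2\big).$$

The first three terms on the right therefore total at most $\|y\|^2+\frac74\|w\|^2+\frac54\|v\|^2+\frac32h_lK_l$.

On the left, apply (6) between $i$ and $l$ and average with the weights $\alpha_i$:

$$\langle\alpha_i,F(X_i)-F(z)\rangle\ge\min_j[F_j(X_l)-F_j(z)]+K_l-K_i-r_i+\sum_{i'=i+1}^l\Big(\frac34L_{i'}-\langle\alpha_i,\zeta_{i'}\rangle\Big).$$

Multiply by $\epsilon_i$, sum, and bound $\epsilon_iK_i$ by (4). The resulting inequality holds on each path for all $z$ simultaneously. Moving $\|y\|^2$ to the left and taking the supremum over $z$ gives (14). □

#### 3.3.1. Almost sure and mean square convergence of *I-SMGDA*

As in Mercier et al. (2018), a *σ-sequence* is a positive sequence with $\sum\epsilon_k=\infty$ and $\sum\epsilon_k^2<\infty$.

**Theorem 1.** *Assume A1–A3. Let $(\epsilon_k)$ be a nonincreasing σ-sequence. Let $(h_k)$ be nondecreasing, with $h_1\ge\epsilon_1$ and*

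$$0<\liminf_k\frac{h_k}{t_k}\le\limsup_k\frac{h_k}{t_k}<\frac14; \tag{15}$$

*for example, $h_k=\epsilon_1+t_k/5$. Then:*

1. *Almost surely, $X_k$ converges to a weakly Pareto optimal point $X_\infty$, and $t_k\,u(X_k)\to0$.*
2. *The limit satisfies $\mathbb E\max_j[F_j(X_\infty)-F_j(X_0)]\le2r_0$.*
3. *If $\mathcal D$ is bounded, or if $\|G(x,W)\|\le M$ almost surely for every $x$, then $\mathbb E\|X_k-X_\infty\|^2\to0$.*

**Proof.** Hypothesis A4 holds. By (15), $t_k/h_k$ is bounded, and there is $k_1$ such that $t_{k-1}\ge4h_k$ for $k\ge k_1$. Consequently,

$$\sum_k\epsilon_kr_k\le2M^2\sum_k\epsilon_k^2+\frac{M^2}{2}\sum_i\epsilon_i^2\,\frac{t_{i-1}}{h_i}<\infty. \tag{16}$$

Also $\sum\epsilon_k/h_k=\infty$, because $t_k\to\infty$ implies $\sum\epsilon_k/t_k=\infty$.

*Step 1: the errors are summable.* By A2, (13), (16) and Doob's inequality, the random variable

$$\Theta=\frac54\sup_l\|S_{0,l}\|^2+\sum_{1\le i<k_1}(3h_iL_i+2h_iK_i)+\sum_{i\ge1}\big(\epsilon_i^2\|g_i\|^2+\epsilon_ir_i\big)$$

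is integrable. For $i\ge k_1$ we have $\frac34t_{i-1}-2h_i\ge h_i$ and $t_i\ge\frac32h_i$. Thus (14) with $k=0$ gives, for every $l$,

$$\sum_{i\le l}h_iL_i\le\frac74\|X_l-X_0\|^2+\Theta+I_{0,l}-J_{0,l}.$$

Fix an integer $\rho\ge1$ and let $T=\inf\{l\ge0:\|X_{l+1}-X_0\|>\rho\}$. This is a stopping time, since $X_{l+1}$ is $\mathcal F_l$-measurable, and $\|X_i-X_0\|\le\rho$ for $i\le T$. Evaluate the last inequality at $\min(l,T)$, take expectations, and let $l\to\infty$:

$$\mathbb E\sum_{i\le T}h_iL_i\le\frac74\rho^2+\mathbb E\Theta<\infty.$$

By (7), (16) and the boundedness of $t_i/h_i$,

$$\mathbb E\Big[1_{\{T=\infty\}}\sum_k\epsilon_kR_k\Big]\le2\sum_k\epsilon_kr_k+2\,\mathbb E\sum_{i\le T}t_{i-1}L_i<\infty.$$

The martingales $S_{0,l}$ and $J_{0,\min(l,T)}$ are bounded in $L^2$. By Proposition 3, almost every path has $T=\infty$ for some $\rho$. Therefore, almost surely, $S_{0,l}$ and $J_{0,l}$ converge and

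$$\sum_k\chi_k<\infty,\qquad\text{where }\chi_k=2h_kL_k+\epsilon_k^2\|g_k\|^2+\epsilon_kR_k. \tag{17}$$

In the next two steps we fix such a path, on which $(X_k)$ is bounded.

*Step 2: the iterates converge.* Let $z$ be a cluster point of $(X_k)$. By continuity and the definition of $A_k$,

$$F_j(z)\le F_j(X_k)+A_k\le F_j(X_k)+K_k+R_k\qquad\text{for all }j,k.$$

Inequalities (5) and (4) now give

$$Q_k(z)\le Q_{k-1}(z)+\chi_k-\epsilon_k\langle N_k\alpha_k,X_k-z\rangle.$$

The series $\sum_k\epsilon_k\langle N_k\alpha_k,X_k-z\rangle$ converges, since its partial sums are $J_{0,l}+\langle S_{0,l},X_0-z\rangle$. Hence $Q_k(z)$ is the sum of a nonincreasing sequence and a convergent one. It has a limit in $[-\infty,\infty)$.

Put $q_k=\frac12\|X_k-z\|^2$ and $b_k=\epsilon_k/(h_k+\epsilon_k)$. Since $X_k=X_{k-1}-b_kV_{k-1}$, identity (3) gives

$$q_k=(1-b_k)q_{k-1}+b_kQ_{k-1}(z)+\tfrac12\epsilon_k^2\|\xi_k\|^2.$$

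Here $\sum b_k=\infty$, and $\epsilon_k^2\|\xi_k\|^2\le h_kL_k$ is summable. By Lemma 2, $q_k$ has a limit. That limit is zero because $z$ is a cluster point. Thus $X_k\to X_\infty:=z$.

*Step 3: the gap is $o(1/t_k)$.* By A3 and Lemma 1, $\beta_0=\sup_l\|X_l-z(X_l)\|$ is finite. Fix $k$ and $s\in(0,1]$, and let $l\to\infty$ in (14). Then $\tau/t_l\to1$, and $\tau\ge\frac32h_l$ for large $l$. Using Lemma 1(3) and (13), we obtain

$$s\limsup_lt_lu(X_l)-s^2\beta_0^2\le\frac74\|X_k-X_\infty\|^2+\frac54\|V_k+S_{k,\infty}\|^2+\sum_{i>k}\chi_i-J_{k,\infty}. \tag{18}$$

As $k\to\infty$, we have $S_{k,\infty}\to0$ and

$$J_{k,\infty}=J_{0,\infty}-J_{0,k}+\langle S_{k,\infty},X_0-X_k\rangle\to0.$$

By (4) and (17), $\sum(\epsilon_k/h_k)\|V_k\|^2=2\sum\epsilon_kK_k<\infty$. Hence $V_k\to0$ along a subsequence, and along it the right side of (18) tends to zero. Therefore $\limsup_lt_lu(X_l)\le s\beta_0^2$. Letting $s\to0$ gives $t_lu(X_l)\to0$. By continuity, $u(X_\infty)=0$, which proves assertion 1.

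Assertion 2 follows from (12) and Fatou's lemma, since $\max_j[F_j(X_l)-F_j(X_0)]\ge-u(X_0)$. Assertion 3 follows from Proposition 3 and dominated convergence. □

**Remark 2.** Multiplying $(\epsilon_k)$ and $(h_k)$ by the same factor multiplies $r_0$ by that factor, so the tolerance in assertion 2 can be made arbitrarily small. The choice $\epsilon_k=k^{-1/2}/\log(k+1)$ gives $u(X_k)=o(k^{-1/2}\log k)$ almost surely.

**Remark 3.** Weak optimality is the natural conclusion, since deterministic *MGDA* stops at every weakly Pareto optimal point. It coincides with Pareto optimality if the $F_j$ are strictly convex, or if H5 holds in expectation.

On a bounded domain, one can also enforce Pareto optimality by applying the algorithm to $F_j+\vartheta\sum_iF_i$ for any $\vartheta>0$, with $M$ replaced by $(1+m\vartheta)M$. Indeed, a point that dominates $x$ strictly improves all these modified objectives. Assertion 2 then refers to the modified objectives.

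#### 3.3.2. Mean square convergence speed of *I-SMGDA*

A rate for the iterates requires a growth condition. Ours involves only the mean objectives, and Section 4.2 gives examples.

- **A5.** There are $\theta\in(0,1]$, $\nu\in(0,\frac12]$ and $B>0$ such that every $x\in\mathcal D$ admits $z\in\mathcal D$ with
$$\min_j[F_j(x)-F_j(z)]\ge\theta u(x),\qquad\|x-z\|\le B\,u(x)^\nu.$$

**Theorem 2.** *Assume A1–A3 and A5, and put $p=1/(2-2\nu)\in(\frac12,1]$. Choose $c\ge308/\theta^2$, $k_0\ge c$, and $a,U>0$ with $cB^2U^{2\nu-1}\le5a$. Write $\bar k=k+k_0$ and $\beta=c\theta^2/308\ge1$, and take*

$$\epsilon_k=a\,\bar k^{-p},\qquad h_k=\frac ac\,\bar k^{1-p}.$$

*Then, for every $k\ge0$,*

$$\mathbb E\,u(X_k)\le\mathcal E_k\le2u(X_0)\Big(\frac{k_0}{\bar k}\Big)^{\beta}+\Big(\frac{140\,acM^2}{\theta}+5U\Big)\bar k^{-p}. \tag{19}$$

*Almost surely, the trajectory has finite length and converges to a weakly Pareto optimal point $X_\infty$. Moreover,*

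$$\mathbb E\|X_k-X_\infty\|^2\le\mathbb E\Big[\Big(\sum_{i\ge k}\|X_{i+1}-X_i\|\Big)^2\Big]=O(k^{1-2p}),\qquad\mathbb EA_k=O(k^{-p}). \tag{20}$$

*The implied constants depend only on $M$, $u(X_0)$ and the parameters above. For $\nu=\frac12$, all these rates are $O(1/k)$.*

For $\nu<\frac12$, every $a>0$ is allowed, with $U$ chosen accordingly. For $\nu=\frac12$, the condition is $a\ge cB^2/5$ and $U$ is arbitrary.

**Proof.** Hypothesis A4 holds, and comparison with an integral gives

$$r_k\le aM^2\Big(2+\frac c{2p}\Big)\bar k^{-p}\le2acM^2\bar k^{-p}. \tag{21}$$

Let $\varphi_k$ denote the right side of (19). We prove $\mathcal E_l\le\varphi_l$ by strong induction on $l$. Set $d=\lceil10\bar l/(\theta c)\rceil$. Since $\bar l\ge c$,

$$d\le\frac{11\bar l}{\theta c}=\frac{\theta\bar l}{28\beta}.$$

Bernoulli's inequality and $p\le1\le\beta$ give

$$(1-d/\bar l)^p\ge(1-d/\bar l)^\beta\ge1-\theta/28. \tag{22}$$

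If $l<d$, then $k_0/\bar l>1-d/\bar l$. In this case (11), (21) and (22) give $\mathcal E_l\le u(X_0)+r_0\le\varphi_l$.

Suppose now that $l\ge d$. Put $k=l-d$ and $\tau=t_l-t_k$, so that $\tau\ge d\epsilon_l\ge10h_l/\theta$. We claim that

$$u_\tau(x)\ge\frac\theta2\big(u(x)-U\bar l^{-p}\big)\qquad(x\in\mathcal D). \tag{23}$$

This is clear if $u(x)\le U\bar l^{-p}$. Otherwise, since $p(1-2\nu)=1-p$,

$$\frac{B^2u(x)^{2\nu-1}}{\tau}\le\frac{\theta cB^2U^{2\nu-1}}{10a}\le\frac\theta2,$$

and A5 gives $u_\tau(x)\ge\theta u(x)-B^2u(x)^{2\nu}/\tau\ge\theta u(x)/2$. This proves (23).

Let $\Lambda=\sum_{i=k+1}^l\mathbb EL_i$. By Cauchy–Schwarz and (4), $\mathbb E\|X_k-X_l\|^2\le\tau\Lambda$. Since $V_k$ and $S_{k,l}$ are orthogonal in $L^2$,

$$\mathbb E\|V_k+S_{k,l}\|^2\le2h_l\mathcal E_k+M^2\epsilon_{k+1}\tau.$$

Take expectations in (14), drop the nonnegative sum on the left, and divide by $\tau$. Using $h_l/\tau\le\theta/10$ and the monotonicity of $(r_i)$, we get

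$$\mathbb E\,u_\tau(X_l)+\Big(1-\frac{3\theta}{20}\Big)\mathbb EK_l\le2\Lambda+\frac\theta4\mathcal E_k+\frac94M^2\epsilon_{k+1}+r_k\le2\Lambda+\frac\theta4\mathcal E_k+3r_k.$$

By (23), the left side is at least $\frac\theta2(\mathcal E_l-U\bar l^{-p})$. By (11), $2\Lambda\le3(\mathcal E_k-\mathcal E_l+r_k)$. Hence

$$\Big(3+\frac\theta2\Big)\mathcal E_l\le\Big(3+\frac\theta4\Big)\mathcal E_k+6r_k+\frac\theta2U\bar l^{-p},$$

and therefore

$$\mathcal E_l\le\Big(1-\frac\theta{14}\Big)\mathcal E_k+2r_k+\frac\theta6U\bar l^{-p}.$$

By (21) and (22), $2r_k\le5acM^2\bar l^{-p}$ and $\varphi_k\le\varphi_l/(1-\theta/28)$. Since $1-\theta/14\le(1-\theta/28)^2$, the induction hypothesis gives

$$\mathcal E_l\le\Big(1-\frac\theta{28}\Big)\varphi_l+\Big(5acM^2+\frac{\theta U}6\Big)\bar l^{-p}\le\varphi_l.$$

This proves (19). The bound on $\mathbb EA_k$ follows from (12) and (21).

Finally, $\|X_{i+1}-X_i\|\le c\|V_i\|/(i+1+k_0)$, and $\mathbb E\|V_i\|^2\le2h_i\mathcal E_i=O(i^{1-2p})$. Since $p>\frac12$, Minkowski's inequality gives

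$$\Big\|\sum_{i\ge k}\|X_{i+1}-X_i\|\Big\|_{L^2}=O\Big(\sum_{i\ge k}i^{-1/2-p}\Big)=O(k^{1/2-p}).$$

This proves finite length, convergence and (20). Fatou's lemma and (19) give $u(X_\infty)=0$ almost surely. □

## 4. Illustrations

### 4.1. The role of hypothesis H5

Failures of the uncorrected algorithm are known (Fernando et al., 2023; Zhou et al., 2022). For a short example, let $W=\pm1$ with equal probabilities, and take

$$\mathcal D=[-1,1],\qquad f_1(x,W)=\tfrac12x^2+Wx,\qquad f_2(x,W)=\tfrac12x^2-Wx.$$

The Pareto set is $\{0\}$. The two sampled gradients are $x-1$ and $x+1$, whose convex hull contains zero. Thus *SMGDA* never moves. In contrast, Theorem 2 gives $\mathbb EX_k^2=O(1/k)$ for *I-SMGDA*.

On the whole space, H5 also conflicts with bounded gradients. This is a multiobjective analogue of a familiar observation about strong convexity (Nguyen et al., 2018).

**Proposition 5.** *Suppose the Pareto set is nonempty and hypotheses H3–H5 of Mercier et al. hold on $\mathbb R^n$. Then every point is Pareto optimal.*

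**Proof.** The $F_j$ are convex and $M$-Lipschitz for some $M$. Put $\mu=\min_jc_j$. Taking expectations in H5 gives $\|x-x^\perp\|\le2M/\mu$. Since $u(x^\perp)=0$, it follows that $u\le2M^2/\mu$ everywhere. If $x\ne x^\perp$, convexity and H5 give

$$u\big(x^\perp+s(x-x^\perp)\big)\ge\frac{s\mu}2\|x-x^\perp\|^2\qquad(s\ge1).$$

This is unbounded in $s$, a contradiction. □

### 4.2. Problems satisfying the growth condition

On a compact domain, A5 holds with $\nu=\frac12$ in each of the following cases.

*Strongly convex objectives.* If every $F_j$ is $\mu$-strongly convex, then $z\mapsto\min_j[F_j(x)-F_j(z)]$ is $\mu$-strongly concave and vanishes at $x$. Hence $u(x)\ge\frac\mu2\|x-z(x)\|^2$. We may take $\theta=1$ and $B^2=2/\mu$.

*H5 in expectation.* Suppose that $F_j(x)-F_j(x^\perp)\ge\frac\mu2\|x-x^\perp\|^2$ for all $j$ and $x\in\mathcal D$, that the gradients are $\ell$-Lipschitz, and that the Pareto set lies in the interior of $\mathcal D$. Some convex combination of the $F_j$ has zero gradient at $x^\perp$ and is therefore minimal there. This gives $u(x)\le\frac\ell2\|x-x^\perp\|^2$. We may take $z=x^\perp$, $\theta=\min(1,\mu/\ell)$ and $B^2=2/\mu$.

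*Convex piecewise affine objectives on a polytope.* Hoffman (1952) proved that the distance to a nonempty set $\{z:Cz\le b\}$ is at most the largest constraint violation times a constant depending only on $C$. The conditions $z\in\mathcal D$ and $F(z)\le F(x)-u(x)\mathbf 1$ form such a system, with $C$ independent of $x$. The point $x$ violates it by at most $u(x)$. Since $u$ is bounded, A5 holds with $\theta=1$.

### 4.3. Sharpness of the rates

The exponents in Theorem 2 are the known single-objective minimax exponents (Ramdas & Singh, 2013). We give the standard two-point argument, because it also separates common descent from minimization of a fixed sum.

Fix $k\ge1$ and put $\kappa=1/\nu$ and $s=1/(4\sqrt k)$. On $\mathcal D=[-1,1]$, let all objectives equal

$$f(x,W)=|x|^\kappa/\kappa-Wx,$$

where $W\in\{-1,1\}$ has mean $s$ or $-s$. The minimizer is $x^\star=\pm s^{2p-1}$, and the minimum value is $-(1-\nu)s^{2p}$. Uniform convexity of $|x|^\kappa/\kappa$ gives $u(x)\ge2^{2-\kappa}|x-x^\star|^\kappa/\kappa$. Thus A1–A3 and A5 hold with $M=2\sqrt m$, $\theta=1$ and $B=3$, independently of $k$.

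The Kullback–Leibler divergence between the two laws of $(W_1,\dots,W_k)$ is

$$ks\log\frac{1+s}{1-s}\le4ks^2=\frac14.$$

By Pinsker's inequality, their total variation distance is below $\frac12$. For any output $\hat X$ based on $k$ samples, one of the two problems therefore has $\mathbb P(\hat Xx^\star\le0)\ge\frac14$. For that problem,

$$\mathbb E|\hat X-x^\star|^2\ge\tfrac14(16k)^{1-2p},\qquad\mathbb E\,u(\hat X)\ge\tfrac{1-\nu}4(16k)^{-p}.$$

No algorithm can therefore improve the orders in $k$ for the gap and for the distance to an optimal limit, uniformly over this class.

Now take $\kappa=2$ and the two objectives $f_1=f+2x$ and $f_2=f-2x$. Their means are strongly convex, with $F_1'\ge\frac34$ and $F_2'\le-\frac34$ on $\mathcal D$. Consider any algorithm that uses one sample per iteration and, on both problems, converges almost surely to the minimizer $x^\star$ of $F_1+F_2$. It satisfies $A_k\ge\frac34|X_k-x^\star|$. On one of the two problems,

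$$\mathbb EA_k\ge\frac3{64\sqrt k}.$$

On the same family, Theorem 2 gives $\mathbb EA_k=O(1/k)$ uniformly for *I-SMGDA*.

## 5. Conclusions

Adding inertia and a recursive weight update to *SMGDA* removes the samplewise growth hypothesis while keeping one sample per iteration. Under convexity, bounded joint sublevel sets and bounded second moments, the iterates converge almost surely to a single weakly Pareto optimal point. With a growth condition on the mean objectives and tuned steps, they do so along a path of finite length and at the minimax order.

The method needs an upper bound $M$ and nonincreasing steps, and the constants in Theorem 2 have not been optimized. We have not established mean square convergence when the domain and the sampled subgradients are both unbounded and no growth condition holds.
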